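# An exact condition for strong convergence of block-iterative schemes for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block-iterative steepest-descent schemes for a strongly monotone, Lipschitz continuous variational inequality. Its constraint set is the solution set of a split feasibility problem with multiple output sets, defined by finitely many demiclosed strongly quasi-nonexpansive operators. Anh proved strong convergence when every iteration uses every operator. We require only that each operator receive a total weight bounded away from zero in each of a given sequence of windows of iterations.

For arbitrary vanishing, non-summable steps, we find a condition on the steps and windows that is necessary and sufficient for all such schemes to converge strongly on all problems with at least three operators in an infinite-dimensional Hilbert space. With two operators, or in finite dimension, a weaker condition is exact. As an application, if every operator is selected at random with conditional probability and weight bounded below, the schemes converge almost surely whenever the steps are $o(1/\log k)$.

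**Keywords:** quasi-nonexpansive operator, Landweber-type operator, steepest-descent method, control sequence, demiclosedness.

**2010 AMS Mathematics Subject Classification:** 47J25, 47H09, 47J20, 65K15.

## 1 Introduction

All Hilbert spaces below are real. The symbol $I$ stands for the identity, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$.

The split feasibility problem with multiple output sets asks for a point $p\in\mathcal H_0$ with
$$p\in \mathrm{Fix}(U_i)\quad(1\le i\le r),\qquad A_jp\in\mathrm{Fix}(V_j)\quad(1\le j\le q).\tag{1}$$
Our standing assumptions are the following.

- The operators $U_i$ on $\mathcal H_0$ and $V_j$ on $\mathcal H_j$ are demiclosed and $\rho$-strongly quasi-nonexpansive, with $\rho>0$.
- The operators $A_j:\mathcal H_0\to\mathcal H_j$ are non-zero, bounded and linear.
- The solution set $\Gamma$ of (1) is non-empty.

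Given an $\eta$-strongly monotone and $l$-Lipschitz continuous operator $F$ on $\mathcal H_0$, we seek the unique point
$$p_*\in\Gamma:\qquad \langle Fp_*,p_*-p\rangle\le0\quad\forall p\in\Gamma.\tag{2}$$
The hybrid steepest-descent method [17] combines fixed point steps with steps along $-F$. The sizes $t_k$ of the latter satisfy

**(t)** $\quad t_k\in(0,1)$, $\ t_k\to0$, $\ \sum_k t_k=\infty$.

For quasi-nonexpansive operators this method was studied by Cegielski and Zalas [9] and by Cegielski [6]. Cegielski and Al-Musallam [7] applied it to split problems under regularity assumptions, and an outer approximation method was given in [8]. Anh [1, Theorem 3.1] proved strong convergence of block-iterative schemes for (1)–(2) without regularity assumptions. Each iteration of those schemes uses all $r+q$ operators.

To our knowledge, the available deterministic convergence theorems for this method keep the time between two uses of an operator bounded. The recent strong convergence theorems for string-averaging methods in [2, 10] make the same restriction. Unbounded gaps occur in Tseng's work [16] on quasi-cyclic control, which concerns weak convergence without a steepest-descent term. Random selection has been analysed for a different method, that of Haugazeau, in [15].

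In this paper we determine how rarely the operators may be used. Divide the iterations into consecutive finite intervals $W_n$, called *windows*, and require each operator to receive a total weight bounded below in each window. Write $t(G)=\sum_{k\in G}t_k$. We prove the following.

1. For any steps satisfying (t), condition (W) of Section 3 implies $x^k\to p_*$. If (W) fails, $r+q\ge3$ and $\dim\mathcal H_0=\infty$, then some such scheme fails on some problem (Theorem 3.1). Anh's theorem is the case $|W_n|=1$.
2. If $r=q=1$ or $\dim\mathcal H_0<\infty$, the exact condition is the weaker one, $t(W_n)\to0$ (Theorem 3.2).
3. For non-increasing steps, (W) says that the windows on which $|W_n|\,t(W_n)$ is large carry a vanishing share of the steps (Corollary 3.1). In particular, the critical case $\sup_n|W_n|\,t(W_n)<\infty$ is convergent. For non-monotone steps it need not be.
4. If the blocks are random, with selection probabilities and weights bounded below, then $t_k\log k\to0$ gives almost sure strong convergence. For non-increasing steps and independent, identically distributed blocks that can omit an operator, this condition is also necessary (Theorem 4.1).

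Inside a window the iterates may travel a distance that does not tend to zero, so the usual argument by asymptotic regularity is unavailable. We study the weak limits of these finite pieces of the trajectory and show that a norm increases along them.

Some ingredients have earlier sources. Estimating the displacement over a window by the Cauchy–Schwarz inequality is standard for quasi-cyclic control [16]. The slow rotation through a sequence of directions in Lemma 2.2 goes back to Genel and Lindenstrauss [13] and Hundal [14]. The special role of a small number of operators is familiar from Dye and Reich [12]. The condition $t_k=o(1/\log k)$ is classical in stochastic approximation [4].

Section 2 contains definitions and two lemmas. Section 3 describes the schemes and proves the main results. Section 4 treats level sets and random blocks.

## 2 Preliminaries and auxiliary lemmas

An operator $T$ on a Hilbert space, with $\mathrm{Fix}(T)\ne\emptyset$, is called:

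- *$\rho$-strongly quasi-nonexpansive* ($\rho$-SQNE) if $\|Tx-p\|^2\le\|x-p\|^2-\rho\|Tx-x\|^2$ for all $x$ and all $p\in\mathrm{Fix}(T)$. Equivalently,
$$\langle Tx-x,p-x\rangle\ge\tfrac{1+\rho}2\|Tx-x\|^2.\tag{3}$$
- a *cutter* if it is $1$-SQNE.
- *demiclosed* if $y_n\rightharpoonup y$ and $Ty_n-y_n\to0$ imply $Ty=y$.

The fixed point set of an SQNE operator is closed and convex [5].

Put $T_i=U_i$ and $C_i=\mathrm{Fix}(U_i)$ for $i\le r$. For $j\le q$ put $C_{r+j}=A_j^{-1}(\mathrm{Fix}(V_j))$. Let $T_{r+j}$ be the extrapolated Landweber-type operator used in [1, 7]. It fixes the points of $C_{r+j}$, and elsewhere it is given by
$$T_{r+j}x=x+\sigma_j(x)A_j^*v,\qquad v=(V_j-I)A_jx,\qquad \frac1{\|A_j\|^2}\le\sigma_j(x)\le\frac{\|v\|^2}{\|A_j^*v\|^2}.\tag{4}$$
The largest choice of $\sigma_j$ does not involve $\|A_j\|$. We have $\Gamma=\bigcap_{i\le r+q}C_i$. The first lemma is known (see [7]); we include its short proof.

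**Lemma 2.1** *Each $T_i$ is demiclosed and $\rho$-SQNE, and $\mathrm{Fix}(T_i)=C_i$.*

**Proof** Let $i=r+j$, $p\in C_i$ and $x\notin C_i$. By (3) for $V_j$,
$$\langle A_j^*v,p-x\rangle\ge\tfrac{1+\rho}2\|v\|^2>0.$$
Hence $A_j^*v\neq0$, and the upper bound in (4) gives (3) for $T_i$. The lower bound gives $\|v\|^2\le2\|A_j\|^2\|T_ix-x\|\,\|p-x\|$. Since $A_j$ is weakly continuous and $V_j$ is demiclosed, $T_i$ is demiclosed. ∎

The second lemma supplies the geometry for the necessity proof. For a cone $D$, let $D^+=\{v:\langle v,p\rangle\ge0\ \ \forall p\in D\}$. Let $i(j)\in\{1,2,3\}$ be congruent to $j$ modulo 3.

**Lemma 2.2** *Let $\gamma:[0,\infty)\to(0,\infty)$ be non-increasing. There exist a separable Hilbert space $Y$, closed convex cones $D_1,D_2,D_3\subset Y$, points $w_0=0,w_1,w_2,\dots$ and numbers $\delta_j>0$, with partial sums $\tau_j=\delta_1+\dots+\delta_j$, such that:*

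*(a) $w_{j-1},w_j\in D_{i(j)}$, $\ w_j\rightharpoonup0$, and $D_1\cap D_2\cap D_3=\{0\}$;*

*(b) $\delta_j\le\gamma(\tau_j)$ and $\sum_j\|w_j-w_{j-1}\|^2/\delta_j<\infty$;*

*(c) some unit vector $u\perp D_1$ satisfies $\langle u,w_j\rangle\ge0$ for all $j$, and $\langle u,w_2\rangle>0$;*

*(d) for each $N$ there are points $\tilde w_0=0,\tilde w_1,\dots,\tilde w_N$, arbitrarily close to $w_0,\dots,w_N$, with*
$$\tilde w_j-\tilde w_{j-1}\in D_{i(j)}^+\quad(1\le j\le N),\qquad -\tilde w_N\in D_1^++D_2^++D_3^+.$$

**Proof** *Step 1: a spiral.* The matrix $(2^{-|j-n|})_{j,n\ge1}$ has spectrum in $[1/3,3]$. It is therefore the Gram matrix of a Riesz basis $\{e_j\}$ of a Hilbert space $X$.

Divide the angle between $e_j$ and $e_{j+1}$ into $2^j$ equal parts, and list the resulting unit vectors in order as $c_1=e_1,c_2,\dots$. We say that $n$ lies in *sector* $j$ if $c_n,c_{n+1}\in\mathrm{cone}(e_j,e_{j+1})$. The angles $\phi_n$ between $c_n$ and $c_{n+1}$ are square summable. All products $\langle c_n,c_m\rangle$ are positive, and
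$$\langle c_{n+1},c_m\rangle\ge\langle c_n,c_m\rangle\qquad(m>n).$$
Within a sector this is clear. The general case follows because $\langle x,e_{j+1+k}\rangle=2^{-k}\langle x,e_{j+1}\rangle$ for $x\in\mathrm{span}(e_j,e_{j+1})$ and $k\ge0$.

Let $\varrho_1=1$ and $\varrho_{n+1}=\varrho_n/\cos^3\phi_n$. This sequence is bounded. Put
$$b_n=\varrho_nc_n,\qquad v_n=\varrho_n\Big(\frac{c_{n+1}}{\cos^2\phi_n}-c_n\Big),\qquad v_n'=b_{n+1}-b_n-v_n,$$
and let $\Delta_n=\mathrm{conv}\{b_n,b_n+v_n,b_{n+1}\}$.

The vector $v_n'$ is a positive multiple of $c_{n+1}$, so $\langle v_n',\cdot\rangle$ is positive on every $\Delta_m$. Also $\langle v_n,c_m\rangle>0$ for $m\ge n$. Thus for $m\ge n$ both $\langle v_n,\cdot\rangle$ and $\langle v_n',\cdot\rangle$ have a lower bound $\mu_{nm}>0$ on $\Delta_m$. Let $A$ bound $|\langle v_n,x\rangle|$ for all $n,m$ and all $x\in\Delta_m$.

*Step 2: auxiliary vectors.* We choose numbers $\Lambda_n,h_n$ inductively, writing $\varepsilon_n=\Lambda_nh_n$ and $\Theta_n=2^n\Lambda_n^2$. First take $\Lambda_n\ge\max\{1,\|v_n\|+\|v_n'\|\}$ with $A/(\Lambda_n\varepsilon_m)\le4^{-n}$ for $m<n$. Then take $h_n$, the reciprocal of a positive integer, so small that
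$$\varepsilon_n\le\tfrac1n,\quad \varepsilon_n^2\le h_n\mu_{nn},\quad Ah_n\le h_m\mu_{mn}\ \ (m<n),\quad \Theta_nh_n\le\gamma(3\Theta_1+\dots+3\Theta_n).\tag{5}$$

Define an antisymmetric matrix by $a_{nm}=Ah_n$ for $n>m$. Then $|a_{nm}|/(\varepsilon_n\varepsilon_m)\le4^{-\max\{n,m\}}$, so the matrix $(a_{nm}/(\varepsilon_n\varepsilon_m))$ has norm less than $1/2$. Hence there is a Hilbert space $X'$ with a Riesz basis $\{f_n/\varepsilon_n,\,g_n/\varepsilon_n\}$ such that
$$\langle f_n,f_m\rangle=\langle g_n,g_m\rangle=\varepsilon_n^2\,\mathbf 1_{n=m},\qquad\langle g_n,f_m\rangle=a_{nm}.$$

Put $Y=X\oplus X'$. Let $D_1,D_2,D_3$ be the closed convex cones generated, respectively, by
$$\{x,\ x+f_m\},\qquad\{x+f_m,\ x+g_m\},\qquad\{x+g_m,\ x\},$$
where $m\ge1$ and $x\in\Delta_m$.

*Step 3: the path.* Stage $n$ leads from $b_n$ to $b_{n+1}$ by $1/h_n$ repetitions of the cycle
$$b\ \to\ b+f_n\ \to\ b+h_nv_n+g_n\ \to\ b+h_n(v_n+v_n').$$
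The $X$-components of these points lie in $\Delta_n$. List all the vertices as $w_0,w_1,\dots$, replacing the initial vertex $b_1$ by $w_0=0$. Then $w_{j-1},w_j\in D_{i(j)}$, and $w_j\rightharpoonup0$ because $e_j\rightharpoonup0$ and $\varepsilon_n\to0$.

Give each edge of stage $n$ the duration $\delta_j=\Theta_nh_n$. Apart from the very first edge, the edges of stage $n$ have length at most $3\Lambda_nh_n$. They contribute at most $27\cdot2^{-n}$ to the series in (b). Together with (5), this proves (b).

We check that $w_j-w_{j-1}\in D_{i(j)}^+$.

- The vectors $f_n$ and $b_1+f_1$ are non-negative on the generators of $D_1$.
- The vector $h_nv_n'-g_n$ is non-negative on the generators of $D_3$, since $\varepsilon_n^2\le h_n\mu_{nn}$.
- On $x+f_m$ and $x+g_m$, the vector $h_nv_n+g_n-f_n$ takes the values $h_n\langle v_n,x\rangle+a_{nm}\mp\varepsilon_n^2\mathbf 1_{n=m}$. These are at least $-Ah_n+Ah_n$ if $m<n$, at least $h_n\mu_{nn}-\varepsilon_n^2$ if $m=n$, and at least $h_n\mu_{nm}-Ah_m$ if $m>n$. By (5), all three bounds are non-negative.

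*Step 4: closing the path.* Let $e_j^*,f_n^*,g_n^*$ be the biorthogonal vectors, and let $\mathcal D$ be their linear span, which is dense in $Y$. We have $\pm g_n^*\in D_1^+$ and $\pm f_n^*\in D_3^+$. For large $M$ we also have
$$\pm e_j^*+M\sum_n(f_n^*+g_n^*)\in D_2^+,$$
where the sum runs over the finitely many $n$ in sectors $j-1$ and $j$. Hence $\mathcal D\subset D_1^++D_2^++D_3^+$. It follows that $D_1\cap D_2\cap D_3=\{0\}$, which completes (a). The vector $u=g_1^*/\|g_1^*\|$ satisfies (c).

For (d), define
$$\Pi_Jy=\sum_{j\le J}\langle y,e_j\rangle e_j^*+\sum_{n\text{ in sectors }<J}\big(\langle y,f_n\rangle f_n^*+\langle y,g_n\rangle g_n^*\big).$$
Then $\Pi_Jy\in\mathcal D$ and $\Pi_Jy\to y$ as $J\to\infty$. The adjoint $\Pi_J^*$ fixes the generators whose index $m$ lies in a sector less than $J$. It maps every other generator to a non-negative multiple of $e_J$.

An edge $v$ belonging to a sector less than $J$ satisfies $\langle v,e_J\rangle\ge0$, by Step 1. If $v\in D_i^+$, it follows that $\Pi_Jv\in D_i^+$. So $\tilde w_j=\Pi_Jw_j$ has the required properties for large $J$. ∎

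## 3 Main results

**Block-iterative schemes.**

1. Fix an integer $s\ge1$ and constants $\xi\in(0,1)$ and $0<\mu^-\le\mu^+$. Take steps satisfying (t) and any $x^0\in\mathcal H_0$.

2. Given $x^k$, set $x^{k,0}=x^k$. For $h=1,\dots,s$, choose weights $\lambda_i^{k,h}\ge0$ with $\sum_i\lambda_i^{k,h}\le1$ and compute
$$x^{k,h}=x^{k,h-1}+\sum_{i=1}^{r+q}\lambda_i^{k,h}\big(T_ix^{k,h-1}-x^{k,h-1}\big).\tag{6}$$

3. Choose $\xi_k\in[0,1-\xi]$ and $\mu_k\in[\mu^-,\mu^+]$, and set
$$x^{k+1}=(1-\xi_k)(I-t_k\mu_kF)x^k+\xi_kx^{k,s}.\tag{7}$$

The parameters may depend on the iterates. We write $\alpha_k=(1-\xi_k)t_k\mu_k$, so that $\xi\mu^-t_k\le\alpha_k\le\mu^+t_k$. The weight that $T_i$ receives on a set $G$ of iterations is
$$\omega_i(G)=\sum_{k\in G}\sum_h\xi_k\lambda_i^{k,h}.$$
Let $W_n=[k_n,k_{n+1})$, where $0=k_0<k_1<\cdots$. A scheme *covers* these windows if $\theta:=\inf_{i,n}\omega_i(W_n)>0$.

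Intervals of iterations are sets of consecutive integers. We call $t(G)$ the *mass* of $G$, and define the *density* of $G$ by
$$\operatorname{dens}G=\lim_{k\to\infty}\sup\{t(G\cap J):\ J\subset[k,\infty)\text{ an interval},\ t(J)\le1\}.$$
Density is monotone and finitely subadditive.

**Definition** Let $Q_\nu=[a_\nu,b_\nu]$, $\nu\ge1$, be non-empty intervals with $b_\nu<a_{\nu+1}$, each contained in one window. Put $m_\nu=t(Q_\nu)$. The sequence $\{Q_\nu\}$ is *exposed* if the following hold.

**(E1)** $\min\{m_\nu,m_{\nu+1}\}\,(a_{\nu+1}-b_\nu)\to\infty$.

**(E2)** There is $c>0$ such that for each $M\ge0$ there is $\gamma(M)>0$ with this property: for all $\nu$, every window meeting $[a_\nu-c/m_\nu,\ b_\nu+M/m_\nu]$ has length at least $\gamma(M)/m_\nu$.

In units of $1/m_\nu$, these conditions say that $Q_\nu$ is far from its neighbours, and that no very short window comes just before it or within a bounded distance after it. Our condition is

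**(W)** *The union of every exposed sequence has density zero.*

It involves only $\{t_k\}$ and $\{W_n\}$, and it implies $t(W_n)\to0$. Indeed, otherwise infinitely many windows contain an interval with mass in $[\beta,1]$, for some $\beta>0$. A sufficiently sparse sequence of these intervals is exposed and has positive density.

We now fix a run of a scheme. An *elementary step* is a triple $e=(k,h,i)$, and $e\in Q$ means $k\in Q$. Put
$$\omega_e=\xi_k\lambda_i^{k,h},\qquad y_e=x^{k,h-1},\qquad d_e=T_iy_e-y_e,\qquad g_e(p)=\langle d_e,p-y_e\rangle.$$
By (3), $g_e(p)\ge\frac{1+\rho}2\|d_e\|^2$ for $p\in C_i$. Moreover,
$$x^{k+1}-x^k=\sum_{e\in\{k\}}\omega_ed_e-\alpha_kFx^k.\tag{8}$$
Let $\varphi(x)=\langle Fp_*,p_*-x\rangle$, so that $\varphi\le0$ on $\Gamma$, and let $G_\delta=\{k:\varphi(x^k)\ge\delta\}$. The letter $K$ denotes constants that depend only on the run.

**Lemma 3.1** *The sequence $\{x^k\}$ is bounded. With $\rho'=2\rho/(1+\rho)$, every $p\in\Gamma$ satisfies*
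$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2\alpha_k\langle Fx^k,x^k-p\rangle+Kt_k^2-\rho'\sum_{e\in\{k\}}\omega_eg_e(p).\tag{9}$$
*If $\operatorname{dens}G_\delta=0$ for every $\delta>0$, then $x^k\to p_*$.*

**Proof** By (3), $\|T_iy_e-p\|^2\le\|y_e-p\|^2-\rho'g_e(p)$. Convexity of the squared norm gives
$$\|x^{k,s}-p\|^2\le\|x^k-p\|^2-\rho'\sum_{h,i}\lambda_i^{k,h}g_{(k,h,i)}(p).$$
For $0<a\le\eta/l^2$, the map $I-aF$ is a contraction with constant $1-a\eta/2$. So for large $k$,
$$\|x^{k+1}-p\|\le(1-\alpha_k\eta/2)\|x^k-p\|+\alpha_k\|Fp\|,$$
and $\{x^k\}$ is bounded. Applying convexity to (7) now gives (9).

Let $E_k=\|x^k-p_*\|^2$. By (9) and strong monotonicity, for large $k$,
$$E_{k+1}\le(1-2\eta\alpha_k)E_k+3\delta\alpha_k+Kt_k\mathbf 1_{G_\delta}(k).$$
Hence $E_k'=\max\{E_k-3\delta/(2\eta),0\}$ satisfies
$$E_{k+1}'\le(1-2\eta\alpha_k)E_k'+Kt_k\mathbf 1_{G_\delta}(k).$$
Cut a tail of the integers into intervals with mass in $[1/2,1]$. Over each interval, $E'$ is multiplied by at most a fixed number less than one and then increased by $o(1)$. Within the interval it increases by at most $o(1)$. Thus $E_k'\to0$ for every $\delta>0$. ∎

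The next two lemmas depend on a suitable choice of origin. Let $\Gamma_0$ consist of $p_*$ and of those weak cluster points of $\{x^k\}$ that lie in $\Gamma$. This set is bounded and separable. Choose a dense sequence $\{p_j\}_{j\ge1}$ in it, allowing repetitions, and translate coordinates so that the point $\sum_j2^{-j}p_j\in\Gamma$ is the origin.

Write $g_e=g_e(0)$. Then $g_e=\sum_j2^{-j}g_e(p_j)$, and all terms are non-negative. Since $\langle d_e,p\rangle=g_e(p)-g_e$, we obtain
$$|\langle d_e,p_j\rangle|\le2^jg_e,\qquad\langle d_e,p\rangle\ge-g_e\quad(p\in C_i).\tag{10}$$

For an interval $Q$, define its *cost* and its *path length* by
$$\kappa(Q)=t(Q)+\sum_{e\in Q}\omega_eg_e,\qquad L(Q)=\sum_{k\in Q}\|x^{k+1}-x^k\|.$$
Put $R_e=\|d_e\|+\|y_e-x^k\|$. A sequence of intervals $Q_\nu=[a_\nu,b_\nu)$ is *quiet* if $a_\nu\to\infty$ and $\kappa(Q_\nu)\to0$.

**Lemma 3.2** *(i) If $t(Q)\le1$, then $\kappa(Q)\le K$. For every interval $Q$,*
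$$L(Q)^2\le K|Q|\,\kappa(Q),\qquad\sum_{e\in Q}\omega_eR_e^2\le K\kappa(Q).\tag{11}$$

*(ii) If $[a_\nu,b_\nu)$ is quiet, $x^{a_\nu}\rightharpoonup y$ and $x^{b_\nu}\rightharpoonup y'$, then $y'-y\perp\Gamma_0$.*

*(iii) Suppose that the scheme covers the windows. For a quiet sequence of windows and any $i$, one can select an iterate from each window so that all weak cluster points of the selection lie in $C_i$.*

**Proof** (i) For the first assertion, sum (9) with $p=0$. We have $\|d_e\|^2\le2g_e$, $\sum_{e\in\{k\}}\omega_e\le s\xi_k$ and $t(Q)^2\le|Q|\kappa(Q)$. So (8) and the Cauchy–Schwarz inequality give the bound on $L(Q)$. The other bound follows from
$$\|y_e-x^k\|^2\le s\sum_{h,i}\lambda_i^{k,h}\|d_{(k,h,i)}\|^2.$$

(ii) By (8) and (10), $\langle y'-y,p_j\rangle=0$ for every $j$.

(iii) By (11), each window $W$ contains a step with index $i$ and $R_e^2\le K\kappa(W)/\theta$. Apply the demiclosedness of $T_i$. ∎

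**Lemma 3.3** *Let $Q_\nu=[a_\nu,b_\nu)$ be quiet, with $L(Q_\nu)$ bounded. Along a subsequence,*
$$x^{a_\nu}\rightharpoonup y,\qquad x^{b_\nu}\rightharpoonup y',\qquad\|y\|\le\|y'\|.$$
*If $\|y\|=\|y'\|$ or $y'\in\Gamma$, then along this subsequence $x^{j_\nu}\rightharpoonup y$ for every choice of $j_\nu\in[a_\nu,b_\nu]$.*

**Proof** Parametrize the polygon through $x^{a_\nu},\dots,x^{b_\nu}$ by arc length, and keep it constant after its end. These curves are uniformly bounded and $1$-Lipschitz. Along a subsequence, $L(Q_\nu)\to L$ and the curves converge weakly at every point to a $1$-Lipschitz curve $w$. Weak convergence also holds along convergent sequences of parameters. Put $y=w(0)$ and $y'=w(L)$. By (11), the longest edge of the polygon tends to zero.

Fix $\tau_0<L$. Put $p=w(\tau_0)$ and $\mathcal I_0=\{i:p\notin C_i\}$. There is $\varepsilon>0$ with the following property. For all large $\nu$, a step $e\in Q_\nu$ has $R_e\ge\varepsilon$ whenever its index is in $\mathcal I_0$ and the parameter of its iterate $x^k$ is within $\varepsilon$ of $\tau_0$. Otherwise we would obtain steps with one fixed index $i\in\mathcal I_0$ such that $y_e\rightharpoonup p$ and $d_e\to0$, contrary to demiclosedness.

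By (11), these steps satisfy $\sum\omega_e\|d_e\|\le K\kappa(Q_\nu)/\varepsilon\to0$. Steps with an index outside $\mathcal I_0$ satisfy $\langle d_e,p\rangle\ge-g_e$. Sum (8) between iterates whose parameters tend to $\tau_0$ and to $\tau\in(\tau_0,\tau_0+\varepsilon)$, where $\tau\le L$. In the limit we get $\langle w(\tau)-p,p\rangle\ge0$, that is,
$$\|w(\tau)\|^2\ge\|w(\tau_0)\|^2+\|w(\tau)-w(\tau_0)\|^2.$$

The continuous function $\|w\|$ is thus non-decreasing. If $\|y\|=\|y'\|$, then $w$ is constant on a right neighbourhood of each point, and hence constant. If $y'\in\Gamma$, then $y'\in\Gamma_0$, and Lemma 3.2(ii) gives $\|y'\|^2=\langle y,y'\rangle$. So $\|y'\|\le\|y\|$, and $w$ is again constant. ∎

We return to the original coordinates for a simple obstruction.

**Lemma 3.4** *Suppose that for some $i$ and some $\beta>0$ there are intervals $J$, arbitrarily far out, with $t(J)\ge\beta$ and $\omega_i(J)\le1$. Take $\mathcal H_j=\mathcal H_0$, $A_j=I$, a unit vector $u$ and $Fx=x-u$. Let $T_i$ be the projection onto $\{x:\langle x,u\rangle\le0\}$, and let the other operators be $I$. Then $x^k\not\to p_*$.*

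**Proof** Here $p_*=0$. The numbers $z_k=\langle x^k,u\rangle$ satisfy
$$z_{k+1}-z_k\ge\alpha_k(1-z_k)-\omega_i(\{k\})|z_k|.$$
If $z_k\to0$, summing over the intervals $J$ gives $0\ge\xi\mu^-\beta$, which is false. ∎

We can now prove the main theorem.

**Theorem 3.1** *Let $\{t_k\}$ satisfy (t), and let $\{W_n\}$ be a sequence of windows.*

*(i) If (W) holds, then for every problem (1)–(2), every scheme that covers the windows converges strongly to $p_*$.*

*(ii) Suppose that (W) fails, $r+q\ge3$ and $\dim\mathcal H_0=\infty$. Then there are a problem (1)–(2) and a scheme covering the windows such that $x^k\not\to p_*$. One can take $\mathcal H_j=\mathcal H_0$, $A_j=I$, all $U_i$ and $V_j$ demiclosed cutters, $F$ a translate of $I$, $\xi_k=1/2$ and $\mu_k=1$.*

**Proof of (i)** We use the translated coordinates, and we know that $t(W_n)\to0$. Suppose that $x^k\not\to p_*$. By Lemma 3.1, some $G=G_\delta$ has positive density. We shall construct an exposed sequence of positive density.

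*Step 1: candidates.* Choose successive disjoint intervals $J_\nu$, each a union of windows, with $t(J_\nu)\le1$ and $t(G\cap J_\nu)\ge\beta>0$.

Split each window $W_n$ into two consecutive parts, each with path length at least $L(W_n)/2-K$. For infinitely many $\nu$, the first parts carry at least half of $t(G\cap J_\nu)$, or else the second parts do. Keep these $\nu$ and this choice of part.

Let $Q_n=[a_n,b_n]$ be the smallest interval containing the points of $G$ in the chosen part of $W_n$, if there are any. Put $m_n=t(Q_n)$. Thus $a_n,b_n\in G$. Call a set $\mathcal B$ of indices *heavy* if
$$\limsup_{\nu\to\infty}\ \sum_{n\in\mathcal B,\ W_n\subset J_\nu}m_n>0.$$

Let $\mathcal B_1$ consist of those $n$ for which $W_n\subset\bigcup_\nu J_\nu$, $Q_n$ is defined and $\kappa(W_n)\le\sqrt{m_n}$. An index that fails the last test has $m_n\le\sqrt{m_n}\,\kappa(W_n)$. Since $\kappa(J_\nu)\le K$, the mass discarded from $J_\nu$ tends to zero. Hence $\mathcal B_1$ is heavy, and its windows form a quiet sequence.

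*Step 2: a compactness argument.* Let $\mathbb B$ be a closed ball containing the iterates, in a separable closed subspace. Give it the weak topology. The points
$$z_n=\big(x^{k_n},x^{k_{n+1}},L(W_n)\big),\qquad n\in\mathcal B_1,$$
lie in the compact metrizable space $\mathbb B\times\mathbb B\times[0,\infty]$.

Every cluster point $(y,y',L)$ with $L<\infty$ satisfies $\|y\|<\|y'\|$. Otherwise, by Lemma 3.3, all iterates in a subsequence of these windows converge weakly to $y$. Then $y\in\Gamma$ by Lemma 3.2(iii), while $\varphi(y)\ge\delta$. This is impossible.

By separability, the set of cluster points is covered by countably many compact sets of the following two types:

- *infinite type:* $\mathbb B\times\mathbb B\times\{\infty\}$;
- *finite type:* $(\mathbb B\cap O)\times(\mathbb B\cap O')\times[0,L]$, where $L<\infty$ and $O,O'$ are closed norm balls with $\sup_O\|\cdot\|<\inf_{O'}\|\cdot\|$.

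For each $\nu$, form the measure that gives mass $m_n$ to $z_n$ for every $n\in\mathcal B_1$ with $W_n\subset J_\nu$. A subsequence of these measures converges weakly to a non-zero measure $\mathfrak m$ supported on the cluster points. Choose one of the compact sets above, say $\mathcal K$, with $\mathfrak m(\mathcal K)>0$.

Along that subsequence, each open neighbourhood of $\mathcal K$ eventually has measure at least $\mathfrak m(\mathcal K)/2$. Shrinking the neighbourhoods slowly with $\nu$, we obtain a heavy set $\mathcal B_2\subset\mathcal B_1$ along which all cluster points of $z_n$ lie in $\mathcal K$.

*Step 3: verification of (E1).* For $n\in\mathcal B_2$, let $n^-$ and $n^+$ be its neighbours in $\mathcal B_2$, and put $I_n=W_{n^-}\cup\dots\cup W_{n^+}$. No iteration belongs to more than three of the $I_n$.

Let $\mathcal B$ consist of those $n\in\mathcal B_2$ for which $I_n$ lies in a single $J_\nu$ and $\kappa(I_n)\le K'm_n$. The mass discarded from $J_\nu$ is at most $3K/K'+o(1)$. So $\mathcal B$ is heavy if $K'$ is large. The sequence $\{I_n\}_{n\in\mathcal B}$ is quiet, and (11) gives a constant $K_1$ with
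$$L(Q)^2\le K_1m_n|Q|\qquad(n\in\mathcal B,\ Q\subset I_n\text{ an interval}).\tag{12}$$

We claim that, along $\mathcal B$, the path lengths of both gaps adjacent to $Q_n$ tend to infinity. These are the gap between $Q_{n^-}$ and $Q_n$ and the gap between $Q_n$ and $Q_{n^+}$.

If $\mathcal K$ has infinite type, each gap contains the unchosen part of a window indexed by $\mathcal B_2$, and the claim follows. If $\mathcal K$ has finite type, suppose that the right gaps have bounded path length along a subsequence. Apply Lemma 3.3 to the intervals $[k_{n+1},k_{n^+})$. It gives $y\in O'$ and $y'\in O$ with $\|y\|\le\|y'\|$, a contradiction. The left gaps are treated in the same way.

By (12), $m_n$ times the number of iterations in either gap tends to infinity. This proves (E1) for $\{Q_n\}_{n\in\mathcal B}$.

*Step 4: verification of (E2).* Choose $c>0$ with $\|Fp_*\|\sqrt{K_1c}\le\delta/2$. Suppose that (E2) fails for some $M$. Then there is a sequence of indices $n\in\mathcal B$, windows $W$ and iterations
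$$k\in W\cap[a_n-c/m_n,\ b_n+M/m_n]$$
along which $m_n|W|\to0$. Necessarily $n\to\infty$.

By Step 3, eventually $W\subset I_n$, and then $L(W)\to0$ by (12). By Lemma 3.2(iii), along a subsequence all iterates in $W$ converge weakly to one point $p\in\Gamma$. We may assume that one of the following cases occurs throughout.

- If $a_n\le k\le b_n$, then $a_n\in W$, and so $\varphi(p)\ge\delta$.
- If $k<a_n$, then $\|x^k-x^{a_n}\|\le\sqrt{K_1c}$ by (12), and so $\varphi(p)\ge\delta/2$.
- If $k>b_n$, then $L([b_n,k))\le\sqrt{K_1M}$. Lemma 3.3 with $y'=p\in\Gamma$ gives $x^{b_n}\rightharpoonup p$ along a subsequence, and so $\varphi(p)\ge\delta$.

Each case contradicts $\varphi(p)\le0$. Thus $\{Q_n\}_{n\in\mathcal B}$ is exposed. Its union has positive density because $\mathcal B$ is heavy. This contradicts (W). ∎

**Proof of (ii)** If $t(W_n)\not\to0$, use $T_1$ only in the first iteration of each window, use the other operators in every iteration, and apply Lemma 3.4. We may therefore assume $t(W_n)\to0$.

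Let $\{Q_\nu\}$ be exposed, with a union of density greater than $\beta>0$. Then $m_\nu\to0$. In (E2) we may take $\gamma$ non-increasing and at most $c$. Apply Lemma 2.2 to the function $\tau\mapsto\gamma(2\tau)/13$. Put
$$\Omega=1+\sup_j\|w_j\|,\qquad\mathcal E=2+\sum_j\frac{\|w_j-w_{j-1}\|^2}{\delta_j},\qquad g=\langle u,w_2\rangle.$$
Fix $\chi>0$ such that $\chi\Omega\le1/4$, $1200\chi^2\mathcal E\le1$ and $160\chi\mathcal E\le g$.

*Step 1: the problem.* Write $\mathcal H_0=Y\oplus Z\oplus\mathcal H'$, where $\mathcal H'\ne\{0\}$ and $Z$ has an orthonormal basis $\{f_n\}_{n\ge0}$. Set
$$z^*=\sum_{n\ge0}2^{-n-1}f_n,\qquad Fx=x-u-z^*,\qquad C_i=D_i\oplus\{0\}\oplus\mathcal H'\quad(i=1,2,3).$$
Any further operators are taken to be $I$ and are used in a second inner step of every iteration. Then $\Gamma=\mathcal H'$ and $p_*=0$.

Let $x^0$ be the sum of $z^*$ and a unit vector of $\mathcal H'$. Take $\xi_k=1/2$ and $\mu_k=1$, so that $\alpha_k=t_k/2$. We shall choose weights $\lambda_{k,i}$ with $\sum_{i\le3}\lambda_{k,i}=1$, and vectors $d_{k,i}\in Y\oplus Z$ whenever $\lambda_{k,i}>0$, such that
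$$x^{k+1}=(1-\alpha_k)x^k+\alpha_k(u+z^*)+\tfrac12\sum_i\lambda_{k,i}d_{k,i},\tag{13}$$
$$\langle d_{k,i},p-x^k\rangle\ge\|d_{k,i}\|^2\qquad(p\in C_i).\tag{14}$$
The operators will be defined at the end so that $T_ix^k=x^k+d_{k,i}$. Inequality (14) with $p=0$ gives $\|x^k+d_{k,i}\|\le\|x^k\|$. Hence $\|x^k\|\le2$ by induction.

*Step 2: the schedule.* We proceed by levels $n=1,2,\dots$. At level $n$, put $\varepsilon_n=2^{-n}/1000$ and $N=n+2$. Take points $\tilde w_j$ from Lemma 2.2(d) with
$$\|\tilde w_j-w_j\|\le\varepsilon_n,\qquad\sum_{j\le N}\|\tilde w_j-\tilde w_{j-1}\|^2/\delta_j\le\mathcal E-1.$$
Write $-\tilde w_N=(v_1+v_2+v_3)/3$ with $v_i\in D_i^+$, and let $\Theta=1+\max_i\|v_i\|^2$.

Consider $\nu$ so large that $m=m_\nu\le\min\{\varepsilon_n,\delta_1,\dots,\delta_N\}$ and the window containing $Q_\nu$ has at least two elements. The latter holds for large $\nu$ by (E2). Divide $Q_\nu$ into two consecutive halves, and let $Q_\nu'$ be a half with $t(Q_\nu')\ge m/2$. It occupies at most two thirds of its window.

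An *excursion* at $Q_\nu$ with amplitude $\sigma$ is an interval $E_\nu$ of iterations during which a point $P_k\in Y$ leaves $0$ and returns to $0$ as follows.

- For $j=1,\dots,N$, *leg* $j$ moves from $\sigma\tilde w_{j-1}$ to $\sigma\tilde w_j$ in $\lceil\delta_j/m\rceil$ equal steps. All the weight is on the index $i(j)$.
- Leg 2 is prolonged by a pause at $\sigma\tilde w_2$, with weight on index 2. The timing is chosen so that the pause occupies exactly $Q_\nu'$.
- The *return* takes $\lceil\Theta/m\rceil$ iterations. All three weights are $1/3$, and index $i$ contributes the vector $\sigma v_i/\lceil\Theta/m\rceil$.

Thus $P_{k+1}=P_k+\sum_i\lambda_{k,i}v_{k,i}$ with $v_{k,i}\in D_i^+$, and
$$\sum_{k\in E_\nu}\sum_i\lambda_{k,i}\|v_{k,i}\|^2\le\sigma^2m\,\mathcal E.\tag{15}$$

The intervals $E_\nu$ and $Q_\nu$ lie in $[a_\nu-c/m,\ b_\nu+2(\tau_N+\Theta)/m]$. By (E1), for large $\nu$ these enclosing intervals are disjoint and non-adjacent.

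Choose an interval $J_n$, far beyond $J_{n-1}$, with $t(J_n)\le1$ and $t(J_n\cap\bigcup_\nu Q_\nu)\ge\beta$. Perform those excursions for which $E_\nu\subset J_n$ and $t(E_\nu)\le\varepsilon_n$. This omits at most $2+1/\varepsilon_n$ of the $Q_\nu$ that meet $J_n$. If $J_n$ is far enough out, the performed excursions therefore satisfy $\sum m_\nu\ge\beta/2$, and $t_k\le\varepsilon_n$ for $k\ge\min J_n$. All remaining iterations are called *idle* and have three weights $1/3$.

This schedule covers the windows. A window containing an idle or a return iteration uses all three indices. Any other window $W$ lies within the legs of one excursion. Suppose that it begins in leg $j$. By (E2),
$$|W|\ge\gamma(2\tau_j)/m.$$
If $W$ missed an index, it would lie within legs $j$ and $j+1$. The pause takes at most two thirds of $W$, so we would have
$$|W|\le6(\delta_j+\delta_{j+1})/m\le\tfrac{12}{13}\gamma(2\tau_j)/m,$$
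a contradiction.

*Step 3: the vectors $d_{k,i}$.* Call the coordinate $f_0$ *retired* from the start, and call $f_n$ retired after $J_n$. Every $d_{k,i}$ contains, as one term, the negative of the projection of $x^k$ onto the retired coordinates. This term is orthogonal to the other terms and contributes equally to both sides of (14).

By (13), each retired coordinate tends to zero, while the $f_0$-coordinate remains positive. For $n\ge1$, the $f_n$-coordinate equals $2^{-n-1}$ until $J_n$ begins.

At an idle iteration, the $Y$-component of $x^k$ will be $y^k=s_ku$. We add the term $-y^k$ to $d_{k,1}$ and nothing to $d_{k,2}$ or $d_{k,3}$. Since $u\perp D_1$, (14) holds, and
$$s_{k+1}=(5/6-\alpha_k)s_k+\alpha_k.$$

Now consider an excursion $E$ of level $n$. Let $\zeta$ be the $f_n$-coordinate at its start, and take the amplitude $\sigma=\chi\zeta$. Let $\pi_k$ be the product of the factors $1-\alpha_j$ over $j\in E$ with $j<k$. Then $1/2\le\pi_k\le1$. We maintain the representation
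$$y^k=\pi_k(S_ku+P_k),\qquad\langle x^k,f_n\rangle=\pi_kB_k.$$
To do so, we add to $d_{k,i}$ the term $2\pi_{k+1}(v_{k,i}-\beta_{k,i}f_n)$, where
$$\beta_{k,i}=\frac{\langle v_{k,i},S_ku+P_k\rangle+10\|v_{k,i}\|^2}{B_k}.$$
By (13),
$$S_{k+1}=S_k+\alpha_k/\pi_{k+1},\qquad B_{k+1}\ge B_k-\sum_i\lambda_{k,i}\beta_{k,i}.$$

During the excursion, $s_k:=\pi_kS_k$ satisfies $s_{k+1}=(1-\alpha_k)s_k+\alpha_k$. Under idle iterations alone, $s_k\to0$. We may therefore also require $s_k\le6\varepsilon_n$ at the start of $J_n$. An excursion adds at most $\varepsilon_n/2$, and the following idle iteration restores the bound $6\varepsilon_n$. Hence
$$0\le s_k\le7\varepsilon_n\qquad(\min J_n\le k\le\min J_{n+1}).$$

*Step 4: the gain from an excursion.* Assume that $\zeta\ge2^{-n-4}$; this is verified below. Then $0\le S_k\le14\varepsilon_n\le\zeta/4$ and $\|P_k\|\le\zeta/4$. By (15), we also have $\|v_{k,i}\|\le\zeta/20$.

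As long as $B_k\ge\zeta/2$, it follows that $|\beta_{k,i}|\le2\|v_{k,i}\|\le B_k/5$. Since $v_{k,i}\in D_i^+$, the left side of (14) minus the right side is at least
$$2\pi_k\pi_{k+1}\big(10\|v_{k,i}\|^2-2\|v_{k,i}\|^2-2\beta_{k,i}^2\big)\ge0.$$
Furthermore, $B_{k+1}>0$ and
$$B_{k+1}^2\ge B_k^2-2\langle P_{k+1}-P_k,S_ku+P_k\rangle-20\sum_i\lambda_{k,i}\|v_{k,i}\|^2.$$
For $\Phi_k=B_k^2+\|P_k\|^2+2S_k\langle u,P_k\rangle$, this gives
$$\Phi_{k+1}\ge\Phi_k+2(S_{k+1}-S_k)\langle u,P_{k+1}\rangle-20\sum_i\lambda_{k,i}\|v_{k,i}\|^2.\tag{16}$$

Initially $\Phi=\zeta^2$. Summing (16) and using (15), we get
$$B_{k+1}^2\ge\Big(1-\tfrac18-\tfrac1{16}-\tfrac18-\tfrac1{60}\Big)\zeta^2\ge\zeta^2/4.$$
By induction, $B_k\ge\zeta/2$ throughout the excursion, and (14) holds.

We always have $\langle u,P_{k+1}\rangle\ge-\sigma\varepsilon_n$, and during the pause $\langle u,P_{k+1}\rangle\ge\sigma(g-\varepsilon_n)$. Also $t_k/2\le S_{k+1}-S_k\le t_k$. At the end of the excursion $P=0$. Since $\zeta\le2$, (15) and (16) give for the final value of $B$
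$$B^2\ge\zeta^2+\sigma\Big(\frac{gm}2-2\varepsilon_nt(E)\Big)-20\sigma^2m\mathcal E\ge(1-t(E))\zeta^2+\frac{\chi g\zeta m}4.$$
The final value of $\pi_k^2$ is at least $1-t(E)$, and $\chi gm/12\le\zeta$. So the final $f_n$-coordinate $\zeta'$ satisfies
$$\zeta'\ge\exp(-2t(E))\,\big(\zeta+\chi gm/12\big).\tag{17}$$

An idle iteration in $J_n$ multiplies this coordinate by at least $\exp(-2t_k)$. As $t(J_n)\le1$, induction over the excursions gives $\zeta\ge\exp(-2)\,2^{-n-1}\ge2^{-n-4}$, as we assumed. Summing the gains in (17), we find that at the end of $J_n$
$$\langle x^k,f_n\rangle\ge\exp(-2)\,\chi g\beta/24.$$
This bound does not depend on $n$. Hence $x^k\not\to0=p_*$.

*Step 5: the operators.* The $\mathcal H'$-components of the $x^k$ have strictly decreasing norms, so the iterates are distinct. For $i\le3$, define $T_ix^k=x^k+d_{k,i}$ when $\lambda_{k,i}>0$. At all other points, let $T_i$ be the metric projection onto $C_i$.

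The $f_0$-coordinate shows that $d_{k,i}\ne0$ and $x^k\notin C_i$. Thus $\mathrm{Fix}(T_i)=C_i$, and $T_i$ is a cutter by (14).

Consider the subsequence of iterates with $\lambda_{k,i}>0$. Their $Z$-components converge weakly to zero, and $s_k\to0$. On a leg of level $n$, the point $\pi_kP_k$ is within $\varepsilon_n$ of $D_i$. On a return, it is a bounded multiple of $\tilde w_{n+2}$, and these points converge weakly to zero. So every weak cluster point of this subsequence lies in $C_i$.

Finally, let $y_\nu\rightharpoonup y$ and $T_iy_\nu-y_\nu\to0$. If $T_i$ is the projection at infinitely many $y_\nu$, then $y\in C_i$. Otherwise the $y_\nu$ are eventually iterates from the subsequence just considered. None of them occurs infinitely often, since $d_{k,i}\ne0$. So again $y\in C_i$, and $T_i$ is demiclosed.

With $A_j=I$, formula (4) gives $T_{r+j}=V_j$. These operators therefore define a problem (1), and (13) is a scheme (6)–(7) for it. ∎

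Both restrictions in part (ii) are needed, as the next theorem shows.

**Theorem 3.2** *Suppose that $r=q=1$ or $\dim\mathcal H_0<\infty$. If a scheme covers some windows with $t(W_n)\to0$, then $x^k\to p_*$. Conversely, if parameters $\xi_k,\lambda_i^{k,h}$ fixed in advance cover no such windows, then the scheme fails on a problem of the form in Lemma 3.4.*

**Proof** For the converse, form windows successively, ending each as soon as all its weights $\omega_i$ are at least $1$. Either some window never ends, or $t(W_n)\not\to0$. In both cases Lemma 3.4 applies; in the second, use the windows without their last iterations.

For the direct assertion, use the translated coordinates and suppose that some $G_\delta$ has positive density. Then there are intervals of mass at most $1$, far out, containing arbitrarily many windows that meet $G_\delta$. Their costs are bounded. Hence there is a quiet sequence of intervals $Q_\nu$ such that $a_\nu=\min Q_\nu\in G_\delta$ and each $Q_\nu$ contains a whole window. Along a subsequence, $x^{a_\nu}\rightharpoonup y$ with $\varphi(y)\ge\delta$. In particular, $y\notin\Gamma$.

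*Case 1: $\dim\mathcal H_0<\infty$.* Now $x^{a_\nu}\to y$. Let $\mathcal I_0=\{i:y\notin C_i\}$, which is non-empty. By demiclosedness, there is $\varepsilon>0$ such that every step with index in $\mathcal I_0$ and $\|x^k-y\|\le\varepsilon$ has $R_e\ge\varepsilon$. The other operators do not increase the distance to $y$. Therefore
$$\|x^{k+1}-y\|\le\|x^k-y\|+\sum_{e\in\{k\},\ i\in\mathcal I_0}\omega_e\|d_e\|+Kt_k.$$
While the iterates stay within $\varepsilon$ of $y$, the added terms total at most $K\kappa(Q_\nu)(1+1/\varepsilon)$, by (11). So for large $\nu$ the iterates stay there throughout $Q_\nu$. Then (11) gives $\theta\varepsilon^2\le K\kappa(Q_\nu)\to0$, a contradiction.

*Case 2: $r=q=1$.* We may assume that $y\notin C_1$. Call a step in $Q_\nu$ *small* if $R_e\le\kappa(Q_\nu)^{1/3}$. By (11), the other steps satisfy $\sum\omega_e\|d_e\|\to0$, and for large $\nu$ there is a small step with index 1. Let $b_\nu$ be the first iteration containing one. Along a subsequence, $x^{b_\nu}\rightharpoonup y'\in C_1$.

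Since $y'\neq y$, the interval $[a_\nu,b_\nu)$ eventually contains small steps with index 2. The iterates at the first and last of these steps differ by $o(1)$ from $x^{a_\nu}$ and $x^{b_\nu}$, respectively. Hence $y,y'\in C_2$, and so $y'\in\Gamma_0$.

Summing (8) and using (10) gives $\langle y'-y,y\rangle\ge0$. Lemma 3.2(ii) gives $\langle y'-y,y'\rangle=0$. Therefore $y'=y$, a contradiction.

In both cases, Lemma 3.1 completes the proof. ∎

We next make (W) explicit. Let $\mathcal W_M$ be the union of the windows $W$ with $|W|\,t(W)>M$.

**Corollary 3.1** *(i) If $\operatorname{dens}\mathcal W_M=0$ for every $M>0$, then (W) holds.*

*(ii) If $\{t_k\}$ is non-increasing, then (W) holds if and only if*
$$\lim_{M\to\infty}\operatorname{dens}\mathcal W_M=0.$$

*(iii) Let $t_k=(k+2)^{-a}$ with $0<a\le1$. Then (W) holds if $|W_n|=O(k_n^{a/2})$, and it fails if $|W_n|/k_n^{a/2}\to\infty$.*

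**Proof** (i) By (E2), an exposed sequence lies in $\mathcal W_{\gamma(0)/2}$.

(ii) Let $\{Q_\nu\}$ be exposed, fix $M$, and consider those $Q_\nu$ that lie outside $\mathcal W_M$. They satisfy $m_\nu|Q_\nu|\le M$, so $m_\nu^2\le Mt_{a_\nu}\to0$. If $P_\nu$ is the gap preceding $Q_\nu$, monotonicity gives
$$t(P_\nu)\ge|P_\nu|\,m_\nu/|Q_\nu|\ge m_\nu\cdot m_\nu|P_\nu|/M.$$
By (E1), $m_\nu=o(t(P_\nu))$. The gaps are disjoint, so these $Q_\nu$ form a set of density zero. Thus $\operatorname{dens}\bigcup_\nu Q_\nu\le\operatorname{dens}\mathcal W_M$ for every $M$. This proves sufficiency.

Conversely, suppose that $\operatorname{dens}\mathcal W_M>\beta>0$ for all $M$. We may assume $t(W_n)\to0$, since otherwise (W) fails. Cut the windows into *pieces* by intersecting them with the intervals $\{k:2^{-j-1}<t_k\le2^{-j}\}$.

For each $j$, at most two pieces are not whole windows. A piece $P$ of level $j$ with $|P|\,t(P)\le M$ has mass at most $\sqrt{M2^{-j}}$. So the pieces of $\mathcal W_M$ with $|P|\,t(P)\le M$ have finite total mass.

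We can therefore choose successive disjoint intervals $J_M$, of mass at most $1$, in which the pieces with $|P|\,t(P)>M$ have total mass at least $\beta/2$. For large $M$, the middle third of such a piece has mass at least $t(P)/8$. It also leaves at least $|P|/4$ iterations of $P$ on each side. These middle thirds form an exposed sequence of positive density.

(iii) In the first case $|W_n|\,t(W_n)$ is bounded, and in the second it tends to infinity. Apply (ii). ∎

**Remarks**

1. The schemes of [1] are compositions of a bounded number of steps (6). Their parameters satisfy $\mu_k\in[\eta/l^2,1/\eta]$, and they cover the windows $W_n=\{n\}$. So Theorem 3.1(i) and Corollary 3.1(i) contain [1, Theorem 3.1]. We omit the stopping test of [1], which certifies membership in $\Gamma$ but not (2).

2. Monotonicity matters in Corollary 3.1(ii). For $n\ge1$, form a group of $n+1$ consecutive windows with lengths $2^n,2^{n+1},\dots,2^{2n}$, and put $t_k=|W|^{-2}$ on each window $W$. Repeat this group $2^n$ times before passing to $n+1$. Then (t) holds, and $|W|\,t(W)=1$ for every window. The first windows of the groups form an exposed sequence that carries at least half of the mass. So (W) fails.

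3. Theorem 3.1(ii) is a worst-case statement, over the order of the operators inside the windows and over the operator class in (1). We do not claim that (W) is necessary for a prescribed order, or for nonexpansive operators.

## 4 An application to level sets and random blocks

Let $\varphi_i$ on $\mathcal H_0$ and $\psi_j$ on $\mathcal H_j$ be convex functions that are Lipschitz continuous on bounded sets. Suppose that the system
$$\varphi_i(p)\le0\quad(1\le i\le r),\qquad\psi_j(A_jp)\le0\quad(1\le j\le q)\tag{18}$$
has a solution. The subgradient projections of these functions are demiclosed cutters whose fixed point sets are the zero sublevel sets [5, Corollary 4.2.6 and Theorem 4.2.7]. So (18) is a problem of the form (1). The next theorem allows it to be solved by sampling, for example, one inequality per iteration.

**Theorem 4.1** *Consider a problem (1)–(2), in particular one arising from (18). Let the parameters $\xi_k,\lambda_i^{k,h}$ be random and $\mathcal F_{k+1}$-measurable for a filtration $\{\mathcal F_k\}$. Suppose that, for some $\theta,\pi>0$,*
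$$\mathbb P\big(\omega_i(\{k\})\ge\theta\mid\mathcal F_k\big)\ge\pi\qquad\text{for all }i,k.$$

*(i) If (t) holds and $t_k\log k\to0$, then $x^k\to p_*$ almost surely.*

*(ii) Suppose that the parameters of different iterations are independent and identically distributed, and that $\mathbb P(\omega_i(\{0\})=0)>0$ for some $i$. If $\{t_k\}$ satisfies (t), is non-increasing, and $t_k\log k\not\to0$, then for some problem (18) and some translate $F$ of $I$, almost surely $x^k\not\to p_*$.*

**Proof** (i) Say that $i$ is *used* at iteration $k$ if $\omega_i(\{k\})\ge\theta$. Almost surely every index is used infinitely often. End each window as soon as all indices have been used in it. The scheme covers these windows.

Fix an integer $L\ge1$. Let $X_k$ be the indicator of the event that some index is not used in $[k,k+L)$. Then
$$\mathbb E(X_k\mid\mathcal F_k)\le(r+q)(1-\pi)^L.$$
Let $G^L$ be the union of the windows longer than $2L$. A window without its last iteration misses some index, so
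$$\mathbf 1_{G^L}(k)\le X_k+X_{k-L}\qquad(k\ge L).$$

Let $J(j)$ be the longest interval starting at $j$ with mass at most $1$. Splitting $k$ into residue classes modulo $L$ writes
$$\sum_{k\in J(j)}t_k\big(X_k-\mathbb E(X_k\mid\mathcal F_k)\big)$$
as $L$ martingale sums. Azuma's inequality [3] states that a martingale sum with increments bounded by $t_k$ exceeds $\varepsilon$ with probability at most $\exp(-\varepsilon^2/(2\sum t_k^2))$. Here $\sum t_k^2\le\sup_{k\ge j}t_k=o(1/\log j)$. So for large $j$, each of the $L$ sums exceeds $L^{-2}$ with probability at most $j^{-2}$. The same holds with $X_{k-L}$ and $\mathcal F_{k-L}$ in place of $X_k$ and $\mathcal F_k$.

By the Borel–Cantelli lemma, almost surely, for all $L$,
$$\operatorname{dens}G^L\le2(r+q)(1-\pi)^L+2/L.$$
For each $M>0$ the set $\mathcal W_M\setminus G^L$ is finite, because $t_k\to0$. Letting $L\to\infty$ gives $\operatorname{dens}\mathcal W_M=0$. Now apply Corollary 3.1(i) and Theorem 3.1(i) to each sample path.

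(ii) Let $\pi_0=\mathbb P(\omega_i(\{0\})=0)$, and choose $c>0$ with $c\log(1/\pi_0)\le1/2$. The interval $[j/2,j]$ contains a number of order $j/\log j$ of disjoint intervals of length $\lceil c\log j\rceil$. Independently, each of them has $\omega_i=0$ with probability at least $\pi_0j^{-1/2}$. By the Borel–Cantelli lemma, almost surely one of them has $\omega_i=0$ for every large $j$.

For some $\beta>0$ and infinitely many $j$, we have $t_k\ge\beta/\log j$ for all $k\le j$. The corresponding intervals have mass at least $c\beta$, so Lemma 3.4 applies. Its operators are the subgradient projections of the function $\langle\cdot,u\rangle$ and of the zero function. ∎

Part (i) requires no summability of any power of the steps. The exceptional null set depends only on the steps and the sampled weights.

## 5 Conclusion

For block-iterative steepest-descent schemes with demiclosed strongly quasi-nonexpansive operators, we have replaced the requirement of a full sweep in each iteration by a covering requirement on windows. With at least three operators in infinite dimension, condition (W) is exactly what guarantees strong convergence of all covering schemes on all problems. With two operators, or in finite dimension, the exact condition is $t(W_n)\to0$. The deterministic criterion also gives almost sure convergence for the random blocks of Theorem 4.1 when $t_k=o(1/\log k)$.
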